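# Quantum diffusion between freeness and independence: the Anderson model with $q$-Gaussian disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an electron on $\mathbf Z^d$ in a static site-diagonal potential built from operators with $a_ra_{r'}^*-q_{r-r'}a_{r'}^*a_r=\delta_{rr'}$. If $q_r=0$ for $r\ne0$, this is the free Anderson model of Neu and Speicher, which is solved by the coherent-potential approximation (CPA). If $q_r=1$ for $r\neq0$, it is the ordinary Anderson model. We prove that the motion is diffusive whenever $\sup_r|q_r|<1$, in every dimension and at every disorder strength. The hopping is assumed real, symmetric, irreducible and of finite range, and the potential is a polynomial in $a_r+a_r^*$ with positive derivative on the spectrum. The density of states is continuous. At each energy where it is positive, the two-particle Green function has a diffusion pole, and the dc conductivity is finite and nonzero. The position divided by $\sqrt t$ converges in law to a mixture of nondegenerate Gaussians. The proof combines a Harnack inequality on the deformed Fock space with an exact scalar ladder equation.

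**Key words:** disordered systems, quantum diffusion, $q$-Gaussian variables, CPA.

## I. Introduction

The Anderson hamiltonian [1] on $\mathbf Z^d$ is

$$H=H_0+H_1,\qquad H_0=\sum_{r,r'}v_{r-r'}|r\rangle\langle r'|,\qquad H_1=\sum_r f_r|r\rangle\langle r|, \tag{1.1}$$

with independent site energies $f_r$. Extending Wegner's $n$-orbital model at $n=\infty$ [2], Neu and Speicher [3] took the $f_r$ to be free. They computed the one- and two-particle Green functions (1PG and 2PG) and identified them with those of the CPA. From this solution they read off a diffusion pole and a nonzero conductivity throughout the band, in all dimensions. Independent disorder behaves quite differently: in one dimension it localizes the electron [4].

It is natural to ask how much of the mean field picture depends on exact freeness. Neu and Speicher observed that, for suitable single-site laws, both models can be written with creation and annihilation operators. The two then differ only in the commutation relation between distinct sites. This suggests the interpolation

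$$a_ra_{r'}^*-q_{r-r'}\,a_{r'}^*a_r=\delta_{rr'},\qquad s_r=a_r+a_r^*,\qquad f_r=P(s_r). \tag{1.2}$$

Relations of this type go back to Frisch and Bourret [5] and were realized on Hilbert space by Bożejko and Speicher [6]. The vacuum expectation $\tau$ takes the place of the disorder average.

The free solution does not extend to these models. For example, if $P(x)=x$ and $v_0=0$, then $\tau((H_0H_1)^4)=\sum_rq_rv_r^4$, whereas freeness of $H_0$ and $H_1$ would give zero. For constant $q\ne0$ every crossed diagram of the Anderson model is present, with a weight $q$ for each crossing.

We show that diffusion nevertheless persists up to, but not including, the commutative point. Throughout the paper we assume:

- **(A1)** $q_r=q_{-r}$ is real and $\sup_r|q_r|\le\bar q$ for some $\bar q\in(0,1)$.
- **(A2)** $v_r=v_{-r}$ is real and finitely supported, and its support generates $\mathbf Z^d$.
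- **(A3)** $P$ is a real polynomial with $P'>0$ on $I=[-2(1-q_0)^{-1/2},\,2(1-q_0)^{-1/2}]$, the spectrum of $s_r$.

Neither $\bar q$ nor the disorder has to be small. Under these assumptions we prove three results.

1. The density of states $\rho$ is continuous, and real analytic where it is positive (Theorem 1).
2. At every energy with $\rho(E)>0$, the 2PG has a diffusion pole with a positive definite diffusion matrix $D(E)$ (Theorem 2). The conductivity equals $\rho(E)D(E)$.
3. The position of the electron obeys a central limit theorem as $t\to\infty$, with all parameters fixed (Theorem 3).

For commuting disorder, diffusion has been proved on time scales tied to a weak coupling [7] or to a large number of orbitals [8]. A recent preprint [9] reports diffusion for all times in an energy interval, for $d=3$ and fixed weak disorder. In $d=1$, Gaussian models with finitely many orbitals remain localized [10]. Diffusion for all times is also known for Markovian time-dependent potentials and for certain particles weakly coupled to phonons [11]. These works concern different operators, and our theorems neither imply them nor follow from them. We know of no earlier transport theorem for (1.2) beyond the free and the commutative cases. Theorem 1 has predecessors for free convolution with a semicircle and for the matrix Dyson equation [12]; both rest on a closed equation for the 1PG.

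The proof averages over a small fraction $\lambda$ of the noise, in the spirit of the Ornstein–Uhlenbeck flow of random matrix theory. The resulting equation for the 2PG is within $O(\lambda^{1/2})$ of a ladder equation with a positive rung. A Harnack inequality shows that a fixed part of this rung scatters with complete loss of memory. It plays the role of the flatness hypothesis in the theory of the matrix Dyson equation [12]. We split off that part, as in the regeneration method for Markov chains [13], and obtain an exact scalar equation. The parameter $\lambda$ belongs to the proof only; the hamiltonian is never changed.

Section II treats the $q$-Gaussian variables and proves the Harnack inequality. Section III defines the model and derives the ladder equation. Section IV contains the three theorems. Special cases are discussed in Sect. V, and Sect. VI is a summary.

## II. $q$-Gaussian variables and a Harnack inequality

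### A. The deformed Fock space

By [6], the relations (1.2) are realized by uniformly bounded operators on a Hilbert space $\mathcal F=\bigoplus_{n\ge0}\mathcal F_n$, with a unit vector $\Omega$ annihilated by all $a_r$. The space $\mathcal F_n$ is the closed span of the words $a_{r_1}^*\cdots a_{r_n}^*\Omega$. We call $n$ the *degree*, write $\Pi_n$ for the projection onto $\mathcal F_n$, and put $N=\sum_n n\Pi_n$.

Let $\mathcal M$ be the von Neumann algebra generated by the $s_r$, and let $\tau(x)=\langle\Omega,x\Omega\rangle$. We write $\|\cdot\|$ for the operator norm and $\|x\|_p=\tau(|x|^p)^{1/p}$. Four known facts will be used.

**(F1)** The state $\tau$ is a faithful normal trace [6]. We identify $x$ with $x\Omega$, so that $\mathcal F=L^2(\mathcal M,\tau)$. The adjoint preserves the degree, and multiplication by $s_r$ from either side changes it by $\pm1$. Polynomials of degree at most $n$ in the $s_r$ are dense in $\mathcal F_0\oplus\dots\oplus\mathcal F_n$. The law of $s_r$ has a bounded density with support $I$ [14].

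**(F2)** For a real sequence $c=(c_r)$ with $\sup|c_r|\le1$, let $\Gamma(c)$ multiply the word with letters $r_1,\dots,r_n$ by $c_{r_1}\cdots c_{r_n}$. This is a self-adjoint contraction on $\mathcal F$. On $\mathcal M$ it is unital, trace preserving and completely positive (second quantization, see [14, 15]). Indeed, take two copies $a_r,\tilde a_r$ of each mode, with exchange factors depending only on the sites. Then $\Gamma(c)$ is the embedding $s_r\mapsto c_rs_r+(1-c_r^2)^{1/2}\tilde s_r$ followed by the conditional expectation onto $\mathcal M$. For a constant $t$ we have $\Gamma(t)=t^N$.

**(F3)** Each $x\in\mathcal F_n$ belongs to $\mathcal M$, and $\|x\|\le C(n+1)\|x\|_2$ with $C$ depending only on $\bar q$. This is due to Bożejko for constant $q$; Nou's version covers all strictly contractive Yang–Baxter deformations, including (1.2) [16]. By duality,

$$\|\Pi_nx\|_2\le C(n+1)\|x\|_1,\qquad \|\Pi_nx\|\le C^2(n+1)^2\|x\|_1 . \tag{2.1}$$

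**(F4)** For $x\in\mathcal F$,

$$a_r(xs_0)=a_r(x)\,s_0+\delta_{r0}\,\Gamma(q)x . \tag{2.2}$$

Right multiplication by $s_0$ is the sum of the operator that appends the letter $0$ and its adjoint. The last term of (2.2) arises when $a_0$ passes through the whole word and removes the appended letter; see [17, Lemma 2].

### B. The Harnack inequality

A linear map is *$n$-positive* if, applied entrywise, it preserves positivity of $n\times n$ matrices. We also write $\tau$ for the map $x\mapsto\tau(x)1$.

**Proposition 1.** *For every $n\ge1$ and $t_0\in(0,1)$ there is $\kappa_1>0$ such that $t_0^N-\kappa_1\tau$ is $n$-positive on $\mathcal M$.*

The use of analyticity below resembles Simon's argument that symmetric ergodic semigroups improve positivity [18].

*Proof.* We work in the $n\times n$ matrices over $\mathcal M$, with normalized trace $\tau_n$. Let $x_t$ denote the result of applying $t^N$ to the entries of $x$; thus $x_0$ is a scalar matrix. We must show $x_{t_0}\ge\kappa_1x_0$ for $x\ge0$. After adding a small multiple of $1$ and conjugating by $x_0^{-1/2}$, we may assume $x_0=1$. It then suffices to bound

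$$\varphi(t)=\tau_n(y\,x_t)=\sum_jt^j\,\tau_n(y\,\Pi_jx)$$

from below at $t=t_0$, uniformly over such $x$ and over $y\ge0$ with $\tau_n(y)=1$.

By (2.1), the functions $\varphi$ are holomorphic and locally uniformly bounded in the unit disc, and $\|x_t\|,\|y_t\|\le C_t$ for $0<t<1$. Also $\varphi(0)=1$ and $\varphi(t^2)=\tau_n(x_ty_t)$.

Consider the overlap $\beta(t)=1-\frac12\|x_t-y_t\|_1$. Positive trace preserving maps contract the $L^1$-norm of self-adjoint elements, so $\beta$ is nonincreasing on $(0,1)$. If $Q$ is the spectral projection on which $x_t-y_t>0$, then $\beta(t)=\tau_n(x_t(1-Q))+\tau_n(y_tQ)$. Hence

$$\varphi(t^2)=\|x_t^{1/2}y_t^{1/2}\|_2^2\le2\|x_t^{1/2}(1-Q)y_t^{1/2}\|_2^2+2\|x_t^{1/2}Qy_t^{1/2}\|_2^2\le2C_t\,\beta(t).$$

In the other direction, the Powers–Størmer inequality $\|x^{1/2}-y^{1/2}\|_2^2\le\|x-y\|_1$ [19] gives

$$\beta(t)\le\tau_n(x_t^{1/2}y_t^{1/2})\le\varphi(t^2)^{1/2}.$$

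Together with monotonicity, these inequalities imply

$$0\le\varphi(t^2)\le2C_t\,\varphi(t_0)^{1/2}\qquad(\sqrt{t_0}\le t<1).$$

Suppose $\varphi(t_0)$ tended to zero along a sequence of pairs $(x,y)$. Then $\varphi$ would tend to zero on $[t_0,1)$ and, by Vitali's theorem, on the whole disc. This contradicts $\varphi(0)=1$. $\square$

## III. The site-diagonal model and its ladder equation

### A. The model

The hamiltonian (1.1), (1.2) is a bounded self-adjoint operator on $\mathcal H=\ell^2(\mathbf Z^d)\otimes\mathcal F$. Let $\alpha_u$ be the automorphism of $\mathcal M$ with $\alpha_u(s_r)=s_{r+u}$. We let $x\in\mathcal M$ act on $\mathcal H$ as $\sum_r\alpha_r(x)|r\rangle\langle r|$. In particular $s_0$ acts as

$$s=a+a^*,\qquad a=\sum_ra_r|r\rangle\langle r|,$$

and $H_1=P(s)$.

Let $\mathcal N$ be the von Neumann algebra generated by $\mathcal M$ and the lattice translations. It is the crossed product of $\mathcal M$ by $\mathbf Z^d$. Its elements are matrices over $\mathcal M$ with $Y_{r+u,r'+u}=\alpha_u(Y_{rr'})$. The map $Y\mapsto Y_{00}$ is the conditional expectation onto $\mathcal M$, and $\tau(Y):=\tau(Y_{00})$ is a faithful trace.

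We identify $Y$ with the vector $Y(|0\rangle\otimes\Omega)$, whose component at $r$ is $Y_{r0}$. Then $\mathcal H=L^2(\mathcal N,\tau)$, with $\langle Y,Z\rangle=\tau(Y^*Z)$, and $\mathcal N$ acts by left multiplication. The operators $N$ and $\Pi_n$ act on the factor $\mathcal F$.

Let $X$ be the position operator. For $k\in\mathbf R^d$ put $Y^{(k)}=e^{ik\cdot X}Ye^{-ik\cdot X}$. This automorphism of $\mathcal N$ fixes $\mathcal M$ and does not change $Y_{00}$. With $G(z)=(z-H)^{-1}$, the averaged 1PG and 2PG are

$$g(z)=\tau(G(z)),\qquad \mathcal G(k;z,w)=\sum_re^{ik\cdot r}\,\tau\big(G_{r0}(z)G_{0r}(w)\big)=\tau\big(G^{(k)}(z)G(w)\big). \tag{3.1}$$

For $\operatorname{Im}z>0$ we put $\rho(z)=-\pi^{-1}\operatorname{Im}g(z)$. This is the Poisson integral of the density of states measure, that is, of the law of $H$ under $\tau$.

### B. The self-energy

In this subsection constants depend only on the model. Let $\ell=\deg P$ and write

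$$P^{[1]}(x,y)=\frac{P(x)-P(y)}{x-y}=\sum_{i=0}^{\ell-1}h_i(x)\,y^i .$$

We define a scattering map $\Xi$ and an operator-valued self-energy $\Sigma$ by

$$\Xi Y=\sum_{i,j}h_i(s)\,\Gamma(q)\big(s^iY_{00}s^j\big)\,h_j(s),\qquad \Sigma(z)=\Xi\,G(z). \tag{3.2}$$

Note that $\Sigma(\bar z)=\Sigma(z)^*$.

Put $\theta=\bar q^{-1/2}>1$. Let $\mathcal A$ be the Hilbert space of all $x\in\mathcal F$ with $\|x\|_{\mathcal A}=\|\theta^Nx\|_2<\infty$. By (F3), $\mathcal A\subset\mathcal M$ and $\|x\|\le C\|x\|_{\mathcal A}$. Finally, let

$$\Theta=e^{-\lambda N/2},\qquad 0<\lambda\le\min(1,\log\theta).$$

By (F2), $\Theta$ averages over a fraction $1-e^{-\lambda}$ of the noise.

**Lemma 1.**

*(a) There is $\kappa>0$ such that $\Xi-\kappa\tau:\mathcal N\to\mathcal M$ is 2-positive.*

*(b) There is a linear map $\Xi_\lambda:\mathcal H\to\mathcal A$ with $\Xi=\Xi_\lambda\Theta$, and*
$$\|\Xi Y\|_{\mathcal A}\le C\|Y\|_1,\qquad\|(\Xi_\lambda-\Xi)Y\|_{\mathcal A}\le C\lambda\|Y\|_1 .$$

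*(c) For $x\in\mathcal A$ there is an operator $x^\lambda$ on $\mathcal H$, linear in $x$, with $\Theta x=x^\lambda\Theta$ and $\|x^\lambda-x\|\le C\lambda\|x\|_{\mathcal A}$.*

*Proof.* (a) By Proposition 1 and (F2), the map $\Gamma(q)-\kappa_1\tau=\Gamma(q/\bar q)(\bar q^N-\kappa_1\tau)$ is $2\ell$-positive for some $\kappa_1>0$. Therefore $\Xi-\kappa_1\Xi_{\rm free}$ is 2-positive, where $\Xi_{\rm free}$ is (3.2) with $\tau$ in place of $\Gamma(q)$.

Now $\Xi_{\rm free}Y$ is the function of $s$ whose value at $x\in I$ is $\tau(P^{[1]}(x,s)^2Y)$. We have $P^{[1]}\ge\min_IP'$ on $I\times I$, and positive functionals are completely positive. So (a) holds with $\kappa=\kappa_1(\min_IP')^2$.

(b) The element $s^i(\Pi_nY_{00})s^j$ has only components of degree at least $n-2\ell$. On degree $n'$ the operator $\theta^N\Gamma(q)$ has norm at most $\theta^{-n'}$. Multiplication by $s$ from either side is bounded on $\mathcal A$. Thus (2.1) gives

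$$\|\Xi\,\Pi_nY\|_{\mathcal A}\le C(n+1)\theta^{-n}\|Y\|_1 .$$

Put $\Xi_\lambda=\sum_ne^{\lambda n/2}\,\Xi\,\Pi_n$ and use $e^{\lambda n/2}-1\le\lambda n\theta^{n/2}$.

(c) Let $O$ be a bounded operator that changes the degree by at most $n$. Its part $O_j$ raising the degree by $j$ is a Fourier coefficient of $\phi\mapsto e^{i\phi N}Oe^{-i\phi N}$. Hence $\|O_j\|\le\|O\|$, and

$$\Theta O=\Big(\sum_{|j|\le n}e^{-\lambda j/2}O_j\Big)\Theta . \tag{3.3}$$

By (F1) and (F3) this applies to multiplication by $\Pi_nx$, which has norm at most $C(n+1)\theta^{-n}\|x\|_{\mathcal A}$. Summing over $n$ proves (c). $\square$

For $x\in\mathcal A$ we shall use operators on $\mathcal H$ of the form

$$L_k(z,x)=z-H^{(k)}-\lambda m-\lambda^2B_\lambda-\lambda x^\lambda . \tag{3.4}$$

**Lemma 2.** *There are $m=m^*\in\mathcal M$ and operators $B_\lambda$ with $\|B_\lambda\|\le C$, independent of $k,z,w$, such that for $k\in\mathbf R^d$, $z,w\notin\mathbf R$ and $Y=G^{(k)}(z)G(w)$,*

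$$L_0(z,\Sigma(z))\,\Theta G(z)=1, \tag{3.5}$$

$$L_k(z,\Sigma(z))\,\Theta Y=\big(1+\lambda(\Xi Y)^\lambda\big)\,\Theta G(w). \tag{3.6}$$

*Proof.* Let $b_0=\sum_ih_i(s)\,a\,s^i$. The vector $b_01$ is a real polynomial $m_0$ in $s$. Put $b=b_0-m_0$, so that $b1=0$.

The operator $a$ commutes with right multiplication by translations, because $a_{r+u}\alpha_u=\alpha_ua_r$. Iteration of (2.2) gives

$$a(ZH_1)=a(Z)H_1+\sum_j\Gamma(q)(Z_{00}s^j)\,h_j(s).$$

Consequently $b(ZH^{(k)})=b(Z)H^{(k)}+\Xi Z$ for all $Z\in\mathcal N$. Replacing $Z$ by $ZG^{(k)}(z)$, we find

$$b\big(ZG^{(k)}(z)\big)=\big[\,b(Z)+\Xi(ZG^{(k)}(z))\,\big]\,G^{(k)}(z).$$

Apply this first with $Z=1$, and then with $Z=G^{(k)}(z)$ and the resolvent $G(w)$. The result is

$$b\,G^{(k)}(z)=\Sigma(z)G^{(k)}(z),\qquad bY=\Sigma(z)Y+(\Xi Y)G(w). \tag{3.7}$$

Next, $[s,N]=a-a^*=2a-s$. Hence $\frac12[H_1,N]=b+m$, with $m=m_0-\frac12sP'(s)$. Both $H_1$ and $b$ change the degree by at most $\ell$. Expanding (3.3) therefore gives

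$$\Theta H_1=\big(H_1+\lambda(b+m)+O(\lambda^2)\big)\Theta,\qquad\Theta b=(b+O(\lambda))\Theta,$$

with errors in operator norm. Since $H_0^{(k)}$ commutes with $\Theta$,

$$\Theta H^{(k)}=\big(H^{(k)}+\lambda m+\lambda^2B_\lambda\big)\Theta+\lambda\,\Theta b .$$

Now apply $\Theta$ to $(z-H)G(z)=1$ and to $(z-H^{(k)})Y=G(w)$, and insert (3.7). $\square$

**Lemma 3.** *For $\operatorname{Im}z>0$ put $W(z)=-\operatorname{Im}\Sigma(z)$. Then*

$$W(z)\ge\kappa\pi\rho(z),\qquad\rho(z)\le C,\qquad\|\Sigma(z)\|_{\mathcal A}+\|\Pi_0G(z)\|_2\le C/\rho(z).$$

*In particular, the density of states measure has a bounded density.*

*Proof.* The first bound is Lemma 1(a) applied to $-\operatorname{Im}G\ge0$. By (3.7), $\langle G,bG\rangle=\tau(G^*\Sigma G)$. Taking imaginary parts gives $\kappa\pi\rho\|G\|_2^2\le\|b\|\,\|G\|_2^2$, which is the second bound.

Let $M=1+\|\Sigma\|_{\mathcal A}$ and choose $\lambda=\varepsilon\rho/M$ with a small constant $\varepsilon$. Then

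$$\operatorname{Im}L_0(z,\Sigma)\ge\lambda\kappa\pi\rho-C\lambda^2M\ge\lambda\kappa\pi\rho/2 .$$

By (3.5), $\operatorname{Im}\langle\Theta G,L_0\Theta G\rangle=\pi\rho$. Hence $\|\Theta G\|_2^2\le2/(\kappa\lambda)=CM/\rho$. On the other hand, $\Sigma=\Xi_\lambda\Theta G$ gives $M\le1+C\|\Theta G\|_2$. Since $\rho$ is bounded, both $M$ and $\|\Theta G\|_2$ are at most $C/\rho$. Finally, $\Pi_0G=\Pi_0\Theta G$. $\square$

### C. The exact ladder equation

Given $(k,z,w)$, abbreviate $L=L_k(z,\Sigma(z))$ and $L'=L_0(w,\Sigma(w))$. Whenever the inverses exist, define $K:\mathcal A\to\mathcal H$, $T:\mathcal A\to\mathcal A$ and a number $F$ by

$$Kx=\lambda L^{-1}x^\lambda L'^{-1}1,\qquad T=(\Xi_\lambda-\kappa\tau)K,\qquad F=\kappa\,\tau\big(K(1-T)^{-1}1\big). \tag{3.8}$$

Put $x=\lambda^{-1}1+\Xi Y$. Lemma 2 says that $\Theta Y=Kx$. Thus $\mathcal G=\tau(Kx)$ and $\Xi Y=Tx+\kappa\mathcal G\,1$. Solving for $x$ and then applying $\kappa\tau K$, we obtain

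$$\lambda^{-1}1+\Xi Y=(\lambda^{-1}+\kappa\mathcal G)(1-T)^{-1}1,\qquad \kappa\lambda\,(1-F)\,\mathcal G=F. \tag{3.9}$$

The second equation has the form of the scalar ladder equation of the CPA, but it is exact. It remains to show that the inverses exist and to decide when $F$ can equal $1$.

**Proposition 2.** *For each $\delta>0$ there are $\lambda_0,C,c>0$ with the following property. Let $\lambda\le\lambda_0$, and let $z=E+i\eta$ satisfy $0<\eta\le\lambda^2$ and $\rho(z)\ge\delta$. Consider the cases*

$$\text{(I)}\quad w=z,\ k=0;\qquad\qquad\text{(II)}\quad w=\bar z,\ k\in\mathbf R^d.$$

*In both cases $\|L^{-1}\|,\|L'^{-1}\|\le C/\lambda$ and $\|(1-T)^{-1}\|,|F|\le C$. In case (I),*

$$\operatorname{Re}(1-F)\ge c.$$

*In case (II), if $k\notin2\pi\mathbf Z^d$, there is $c_k>0$, depending only on the model, $\delta$ and $k$, such that*

$$\operatorname{Re}(1-F)\ge c_k-C\lambda^{1/2}.$$

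*Proof.* Constants may now depend on $\delta$, but not on $\lambda$, $z$ or $k$. We omit the argument $z$. By Lemma 3, $\|\Sigma\|_{\mathcal A}\le C$ and $\kappa\pi\delta\le W\le C$. The conditions $\rho\geq\delta$ and $\eta\le1$ also force $|E|\le C$.

*Step 1: a damped propagator.* Let

$$R=(E-H-\lambda m-\lambda\Sigma)^{-1}\in\mathcal N .$$

Since $\operatorname{Im}R^{-1}=\lambda W$,

$$\|R\|\le C/\lambda,\qquad-\operatorname{Im}R=\lambda RWR^*=\lambda R^*WR . \tag{3.10}$$

Put $(A_1,A_2)=(R,R^*)$ in case (I) and $(A_1,A_2)=(R^{(k)},R)$ in case (II). By Lemma 1(c), $L=A_1^{-1}+O(\lambda^2)$ and $L'=(A_2^*)^{-1}+O(\lambda^2)$. For small $\lambda$ both are therefore invertible, and as operators on $\mathcal H$,

$$L^{-1}=(1+O(\lambda))A_1,\qquad L'^{-1}=(1+O(\lambda))A_2^*. \tag{3.11}$$

In the same way, (3.5) gives $\|\Theta G-R\|_2\le C\lambda\|R\|_2$. Combining this with (3.10), we get

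$$\lambda\kappa\pi\delta\|R\|_2^2\le-\operatorname{Im}\tau(R)\le\pi\rho+C\lambda\|R\|_2 .$$

It follows that

$$\|R\|_2\le C\lambda^{-1/2},\qquad\|\Theta G-R\|_2\le C\lambda^{1/2}. \tag{3.12}$$

By Lemma 1(b) we conclude, with the second error measured in $\mathcal A$,

$$\tau(-\operatorname{Im}R)=\pi\rho+O(\lambda^{1/2}),\qquad\Xi(-\operatorname{Im}R)=W+O(\lambda^{1/2}). \tag{3.13}$$

*Step 2: the positive ladder.* For $i,j\in\{1,2\}$ and $x\in\mathcal M$ put

$$K_{ij}x=\lambda A_ixA_j^*,\qquad T_{ij}=(\Xi-\kappa\tau)K_{ij}.$$

By (3.12), $\|K_{ij}x\|_1\le C\|x\|$. Thus $T_{ij}$ maps $\mathcal M$ to $\mathcal A$ with norm at most $C$. By (3.11) and Lemma 1(c),

$$\|(K-K_{12})x\|_2\le C\lambda^2\|A_1\|\,\|A_2\|_2\,\|x\|_{\mathcal A}\le C\lambda^{1/2}\|x\|_{\mathcal A}.$$

Lemma 1(b) then gives $T=T_{12}+O(\lambda^{1/2})$ as operators on $\mathcal A$.

By (3.10), $K_{ii}W$ has the same $00$-entry as $-\operatorname{Im}R$. Hence (3.13) reads

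$$\tau(K_{ii}W)=\pi\rho+O(\lambda^{1/2}),\qquad(1-T_{ii})W=\kappa\pi\rho\,1+O(\lambda^{1/2}). \tag{3.14}$$

For small $\lambda$ this implies $T_{ii}W\le(1-c_1)W$ with a constant $c_1\in(0,1)$.

Consider the map $\mathbb T:(x_{ij})\mapsto(T_{ij}x_{ij})$ on $2\times2$ matrices over $\mathcal M$. It is $\lambda$ times conjugation by $\operatorname{diag}(A_1,A_2)$, followed by $\Xi-\kappa\tau$. By Lemma 1(a) it is positive. Since $W$ is comparable to $1$, we have $\mathbb T^n1\le C(1-c_1)^n$. A positive map attains its norm at the identity, so

$$\|T_{ij}^n\|\le C(1-c_1)^n$$

on $\mathcal M$. The same bound holds on $\mathcal A$, because $T_{ij}:\mathcal M\to\mathcal A$ is bounded.

Thus $(1-T_{ij})^{-1}$ is bounded by $C$, and for small $\lambda$ so is $(1-T)^{-1}$. Moreover

$$F=F_{12}+O(\lambda^{1/2}),\qquad F_{ij}:=\kappa\sum_{n\ge0}\tau(K_{ij}T_{ij}^n1)=O(1).$$

Apply $\tau K_{ii}(1-T_{ii})^{-1}$ to the second relation in (3.14) and compare with the first. This gives $F_{ii}=1+O(\lambda^{1/2})$.

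For each $n$, the scalar matrix $(\tau(K_{ij}T_{ij}^n1))_{ij}$ is positive semidefinite, since it is the image under positive maps of the matrix with all entries $1$. We evaluate these matrices on the vector $(1,-1)$ and keep only the term $n=0$:

$$F_{11}+F_{22}-2\operatorname{Re}F_{12}\ge\kappa\lambda\|A_1-A_2\|_2^2 .$$

We have proved

$$\operatorname{Re}(1-F)\ge\tfrac12\kappa\lambda\|A_1-A_2\|_2^2-C\lambda^{1/2}. \tag{3.15}$$

*Step 3: case (I).* For $\Lambda\ge1$ let $Q$ be the spectral projection of $H$ for $[E-\Lambda\lambda,E+\Lambda\lambda]$. Since the density of states is bounded,

$$\tau(Q)\le C\Lambda\lambda,\qquad\|(1-Q)(E-H)^{-1}\|_2^2\le C/(\Lambda\lambda).$$

From $(E-H)R=1+\lambda(m+\Sigma)R$ and (3.12) we obtain

$$\|(1-Q)R\|_2\le C(\Lambda\lambda)^{-1/2}+C\Lambda^{-1}\|R\|_2\le C(\Lambda\lambda)^{-1/2}.$$

By (3.10), $\tau((1-Q)(-\operatorname{Im}R))\le C/\Lambda$. Fix $\Lambda$ so large that this is at most $\delta$. For small $\lambda$, (3.13) then gives $\tau(Q(-\operatorname{Im}R))\ge\delta$. By the Cauchy–Schwarz inequality,

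$$\|R-R^*\|_2^2=4\|\operatorname{Im}R\|_2^2\ge\frac{4\delta^2}{C\Lambda\lambda}.$$

Insert this into (3.15) and decrease $\lambda_0$.

*Step 4: case (II).* Let $\Delta=H_0^{(k)}-H_0$. Then $\Delta R=(R^{(k)})^{-1}(R^{(k)}-R)$ and $\|(R^{(k)})^{-1}\|\le C$. Using (3.10), (3.12) and the fact that $\Delta^2$ has degree zero, we find

$$C\lambda\|R^{(k)}-R\|_2^2\ge\lambda\,\tau(\Delta RWR^*\Delta)=\tau\big(\Delta^2(-\operatorname{Im}G)\big)+O(\lambda^{1/2}).$$

The last trace equals $\int\hat\Delta(\xi)^2S(\xi)\,d\xi$, with normalized measure on the Brillouin zone. Here $\hat\Delta$ is the symbol of $\Delta$, and $S$ is the symbol of the positive convolution operator with entries $\tau((-\operatorname{Im}G)_{rr'})$. Thus $S\ge0$ and $\int S=\pi\rho\ge\pi\delta$. By Lemma 3, $\|S\|_{L^2}\le\|\Pi_0G\|_2\le C$.

If $k\notin2\pi\mathbf Z^d$, then $\hat\Delta$ is a nonzero trigonometric polynomial by (A2), so it vanishes only on a null set. By the $L^2$ bound, there is $\varepsilon_k>0$, independent of $z$ and $\lambda$, such that the integral of $S$ over $\{|\hat\Delta|<\varepsilon_k\}$ is at most $\pi\delta/2$. Then $\int\hat\Delta^2S\ge\varepsilon_k^2\pi\delta/2$, and (3.15) completes the proof. $\square$

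## IV. Green functions and transport

### A. One-particle Green function

**Theorem 1.** *Assume (A1)–(A3). The function $\rho(z)$ extends continuously to the real axis, where it is the density of states. At each point of the open set*

$$\mathcal B=\{E\in\mathbf R:\rho(E)>0\},$$

*the functions $g$ and $\Sigma$ continue holomorphically from the upper half-plane to a full neighbourhood. In particular, $\rho$ is real analytic on $\mathcal B$.*

We call $\mathcal B$ the band. It carries all of the density of states.

*Proof.* Fix $\delta>0$ and $\lambda=\lambda_0(\delta)$. In case (I) we have $Y=G(z)^2$, so $\mathcal G=-g'(z)$ and $\Xi Y=-\Sigma'(z)$. Proposition 2 and (3.9) give

$$|g'(z)|+\|\Sigma'(z)\|_{\mathcal A}\le C_\delta\qquad\text{if }\rho(z)\ge\delta, \tag{4.1}$$

provided $\eta\le\lambda^2$. For $\eta>\lambda^2$ the same bound follows from $\|G\|\le\lambda^{-2}$.

Hence $\max(\rho,\delta)$ is Lipschitz on the upper half-plane for every $\delta$. So $\rho$ is uniformly continuous. By Stieltjes inversion, its boundary value is the density of states.

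Let $E\in\mathcal B$ and $\delta=\rho(E)/2$. By (4.1), $\Sigma(z)$ has a limit $\Sigma(E+i0)$ in $\mathcal A$ as $z\to E$ from above. A norm limit of invertible operators with bounded inverses is invertible. Therefore all conclusions of Proposition 2 remain true at $\eta=0$, for every $\lambda\le\lambda_0$, with $\Sigma(z)$ and $\Sigma(\bar z)$ replaced by their limits.

The $\mathcal A$-valued map

$$\Psi(z,x)=x-\Xi_\lambda L_0(z,x)^{-1}1$$

is consequently holomorphic near $(E,\Sigma(E+i0))$. By (3.5), $\Psi(z,\Sigma(z))=0$ for nearby $z$ in the upper half-plane, and hence also in the limit. The derivative of $\Psi$ in $x$ at the base point is

$$y\mapsto(1-T)y-\kappa\,\tau(Ky)\,1,$$

with $T$ and $K$ from case (I). This rank-one perturbation of $1-T$ is invertible because $F\ne1$.

The implicit function theorem gives a locally unique holomorphic solution $x(z)$. By uniqueness it agrees with $\Sigma(z)$ above the axis. Finally, $\tau(L_0(z,x(z))^{-1}1)$ continues $g$. $\square$

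### B. Two-particle Green function

The continuations in the next theorem start from the region $k\in\mathbf R^d$, $\operatorname{Im}z>0>\operatorname{Im}w$.

**Theorem 2.** *Assume (A1)–(A3) and let $E\in\mathcal B$.*

*(a) For each $k_0\in\mathbf R^d\setminus2\pi\mathbf Z^d$, the function $\mathcal G$ continues holomorphically to a neighbourhood of $(k_0,E,E)$.*

*(b) The function $1/\mathcal G$ continues holomorphically to a neighbourhood of $(0,E,E)$, and*

$$\mathcal G\Big(k;E+\frac\omega2,E-\frac\omega2\Big)=\frac{2\pi\rho(E)}{-i\omega+k\cdot D(E)k+O(|\omega|^2+|k|^4)} . \tag{4.2}$$

*The matrix $D(E)$ is real, symmetric and strictly positive definite. It is real analytic in $E\in\mathcal B$.*

*Proof.* Let $\Sigma_+$ be the continuation of $\Sigma$ from above, and let $\Sigma_-(w)=\Sigma_+(\bar w)^*$. Define $g_\pm$ likewise. Since $H^{(k)}$ is entire in $k$, the operators $L_k(z,\Sigma_+(z))$ and $L_0(w,\Sigma_-(w))$ are holomorphic near $(k_0,E,E)$ for every real $k_0$.

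By case (II) of Proposition 2 at $\eta=0$, all inverses in (3.8) exist at this point, and hence nearby. Thus $F$ is holomorphic near $(k_0,E,E)$, and (3.9) holds at the nearby points of the original region.

If $k_0\notin2\pi\mathbf Z^d$, choose $\lambda$ so small that $C\lambda^{1/2}<c_{k_0}$. Then $F(k_0,E,E)\ne1$, and (3.9) proves (a).

At $k=0$ the resolvent identity gives

$$\mathcal G(0;z,w)=\frac{g_-(w)-g_+(z)}{z-w},\qquad g_-(E)-g_+(E)=2\pi i\rho(E). \tag{4.3}$$

This diverges as $z,w\to E$, so (3.9) forces $F(0,E,E)=1$. Therefore

$$\Phi=\kappa\lambda(1-F)/F$$

is holomorphic near $(0,E,E)$ and continues $1/\mathcal G$.

The reflection $r\mapsto-r$, applied to the lattice and to the modes, preserves $H$ and $\tau$. Hence $\mathcal G$ and $\Phi$ are even in $k$. Let $k\cdot D(E)k$, with $D(E)$ symmetric, be the quadratic Taylor term of $2\pi\rho(E)\Phi(k,E,E)$. Then $D$ is analytic in $E$. Formula (4.2) follows from (4.3) and $2|\omega||k|^2\le|\omega|^2+|k|^4$.

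It remains to prove positivity. For $z=E+i\eta$ consider the probability distribution

$$\mu_z(r)=\frac{\eta}{\pi\rho(z)}\|G_{r0}(z)\|_2^2,\qquad\hat\mu_z(k)=\frac{\mathcal G(k;z,\bar z)}{\mathcal G(0;z,\bar z)}. \tag{4.4}$$

For small $\eta$ and $k$ its characteristic function equals $\Phi(0,z,\bar z)/\Phi(k,z,\bar z)$. Differentiating twice at $k=0$ gives, for each unit vector $e\in\mathbf R^d$,

$$\sum_r(e\cdot r)^2\mu_z(r)=\frac{e\cdot D(E)e}{\eta}+O(1)\qquad(\eta\downarrow0). \tag{4.5}$$

So $D(E)$ is real and positive semidefinite.

Suppose $e\cdot D(E)e=0$. Then (4.5) is bounded, and $\hat\mu_z(te)\ge1-Ct^2$ uniformly for small $\eta$. But for fixed small $t\ne0$, part (a) shows that $\mathcal G(te;z,\bar z)$ stays bounded as $\eta\downarrow0$. Hence $\hat\mu_z(te)\to0$, a contradiction. $\square$

### C. Long-range behaviour and conductivity

Let $J_e=i[H,e\cdot X]\in\mathcal N$ be the current in the direction of the unit vector $e$.

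**Corollary.** *Assume (A1)–(A3), let $E\in\mathcal B$, and write $G=G(E+i\eta)$. The Kubo–Greenwood conductivity exists and satisfies the Einstein relation*

$$\lim_{\eta\downarrow0}\frac1\pi\,\tau\big(J_e\operatorname{Im}G\;J_e\operatorname{Im}G\big)=\rho(E)\,e\cdot D(E)e\in(0,\infty).$$

*As $\eta\downarrow0$, the quantity $\|G_{00}\|_2^2$ is of exact order $\eta^{-1/2}$ for $d=1$, of exact order $\log(1/\eta)$ for $d=2$, and bounded for $d\ge3$.*

*Proof.* We have $[e\cdot X,G]=iGJ_eG$ and $\eta\,G^*G=-\operatorname{Im}G$. Therefore

$$\tau(J_e\operatorname{Im}G\,J_e\operatorname{Im}G)=\eta^2\sum_r(e\cdot r)^2\|G_{r0}\|_2^2,$$

and the first assertion follows from (4.5).

Next, $\|G_{00}\|_2^2$ is the mean of the real function $\mathcal G(k;E+i\eta,E-i\eta)$ over the Brillouin zone. By (4.2), this function is comparable to $(\eta+|k|^2)^{-1}$ near $k=0$. By Theorem 2(a) and compactness, it is bounded elsewhere. Integration gives the second assertion. $\square$

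### D. Spreading of a wave packet

An electron started at the origin is found at $r$ at time $t$ with probability

$$p_t(r)=\big\|(e^{-itH})_{r0}\big\|_2^2 .$$

For commuting site energies this expression is the usual disorder-averaged transition probability.

**Theorem 3.** *Assume (A1)–(A3). For every $k\in\mathbf R^d$,*

$$\lim_{t\to\infty}\sum_re^{ik\cdot r/\sqrt t}\,p_t(r)=\int_{\mathcal B}e^{-k\cdot D(E)k}\rho(E)\,dE .$$

*Thus $r/\sqrt t$ converges in law to a mixture of centred Gaussians with the nondegenerate covariances $2D(E)$. In particular,*

$$\liminf_{t\to\infty}\frac1t\sum_r|r|^2p_t(r)\ge2\int_{\mathcal B}\operatorname{tr}D(E)\,\rho(E)\,dE>0.$$

*Proof.* Let $U_t=e^{-itH}$ and

$$\chi(t,k)=\sum_re^{ik\cdot r}p_t(r)=\tau(U_t^*U_t^{(k)}).$$

This function is real by reflection symmetry. Plancherel's theorem gives

$$2\eta\int_0^\infty e^{-2\eta t}\chi(t,k)\,dt=\int\rho(E+i\eta)\,\hat\mu_{E+i\eta}(k)\,dE .$$

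For $S>0$ put $\chi_S(t)=\chi(St,k/\sqrt S)$, and take $\eta=u/(2S)$ with $u>0$ fixed. As $S\to\infty$, (4.2) gives

$$\hat\mu_{E+i\eta}(k/\sqrt S)\to\frac{u}{u+k\cdot D(E)k}\qquad(E\in\mathcal B).$$

Moreover $|\hat\mu|\le1$ and $\rho(\cdot+i\eta)\to\rho$ in $L^1(\mathbf R)$. Thus the Laplace transform of $\chi_S$ converges, at every $u>0$, to that of

$$\chi_\infty(t)=\int_{\mathcal B}e^{-t\,k\cdot D(E)k}\rho(E)\,dE .$$

The exponentials span a dense subspace of $L^1(0,\infty)$, and $|\chi_S|\le1$. Hence the integral of $\chi_S$ over each bounded interval converges to that of $\chi_\infty$.

To remove the time average, use the group law:

$$|\chi(t+h,k)-\chi(t,k)|\le\|U_h^{(k)}-U_h\|_2=\big(2-2\chi(h,k)\big)^{1/2}.$$

It follows that

$$\Big|\chi_S(1)-\frac1\varepsilon\int_1^{1+\varepsilon}\chi_S\,dt\Big|\le\Big(\frac2\varepsilon\int_0^\varepsilon(1-\chi_S)\,dt\Big)^{1/2}.$$

Let first $S\to\infty$ and then $\varepsilon\to0$. Since $\chi_\infty$ is continuous and $\chi_\infty(0)=1$, we obtain $\chi_S(1)\to\chi_\infty(1)$.

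Lévy's continuity theorem gives convergence in law. The last assertion follows because the second moment is lower semicontinuous under this convergence. $\square$

## V. Discussion of specific types of disorder

*1. Free disorder.* If $q_r=0$ for $r\ne0$, the $f_r$ are free and the model is that of [3], with single-site law equal to the law of $P(s_0)$. For $P(x)=\sigma x$ it is the $q$-noise of [3] without its Poisson term. If also $q_0=0$, it is Wegner's model. In that case $\Xi=\sigma^2\tau$, so one may take $\kappa=\sigma^2$, and then $T=0$. Thus $T$ describes the memory that survives a scattering event, and Proposition 2 shows that this memory decays geometrically.

*2. Constant $q$.* For $q_r\equiv q$, the $s_r$ are the standard $q$-Gaussian variables. Their joint moments are limits of those of independent double-scaled SYK hamiltonians acting on the same fermions [20]. One may therefore picture an electron coupled to a large quantum system at infinite temperature, with a different coupling operator at each site.

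*3. The Anderson limit.* Fix $q_0$ and $P$, and let $q_r=q$ for $r\ne0$. The law of $f_r$ is then independent of $q$. Since the law of $s_0$ has no atoms, the laws allowed by (A3) are weakly dense among all probability laws on $\mathbf R$.

A mixed moment of the $s_r$ is a sum over pairings of equal sites, with a factor $q_{r-r'}$ for each crossing. As $q\uparrow1$ it therefore converges to the moment of independent commuting variables. Since $\|H\|$ stays bounded, $p_t(r)$ converges at fixed $t$ to the averaged transition probability of the ordinary Anderson model.

For $d=1$ and nearest-neighbour hopping, that model is dynamically localized [4]. Theorem 3 applies for every $|q|<1$. So the limits $t\to\infty$ and $q\uparrow1$ do not commute, and (A1) cannot be weakened to $\sup|q_r|\le1$.

## VI. Summary

We have considered a family of static hamiltonians that joins the exactly solvable CPA model to the Anderson model at a fixed single-site law. Under (A1)–(A3), the transport properties of the free model persist in every dimension and at every disorder strength. At each energy in the band, the 2PG has a diffusion pole and the conductivity is finite and positive. A wave packet spreads on the scale $\sqrt t$.

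Exact freeness is thus not needed for diffusion. The proof uses instead the smoothing property (F3) and the Harnack inequality that follows from it. Together they replace the vanishing of crossed diagrams by a loss of memory at a positive rate.

Some questions remain open. The constant $\kappa$ comes from a compactness argument, so we obtain no rate for $D(E)$ as $q\uparrow1$. Our estimates are also not uniform as $\rho(E)\to0$. We therefore have the exact asymptotics (4.5) of the second moment at each energy in $\mathcal B$, but only a lower bound for the total mean square displacement.
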